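# The Optimal Linear Rate of Hybrid Consensus ADMM on Every Network

Claude

*Autonomous unpublished manuscript*

*Abstract*—Hybrid consensus ADMM (H-CADMM) minimizes a sum of private costs over a network of nodes and local fusion centers. This paper determines its best worst-case linear rate when each link has its own penalty and quadratic terms may be moved between nodes. For every network and every condition number $\kappa\ge2$, semidefinite programming gives this rate within absolute constants, together with parameters that attain it. The tuned method needs $O((R\sqrt\kappa+\Delta)\log(1/\epsilon))$ iterations, where $\Delta$ is the diameter and $R^2$ is the variance of a maximum variance unfolding of the network. As $\kappa\to\infty$, the optimal rate is found with its exact constant. The new complexity can be as small as the square root of both the spectral and the diameter bounds for accelerated methods. It is within $O(\sqrt{\log N})$ of optimal among all span methods on each $N$-node network, and within a constant on planar networks.

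## I. INTRODUCTION

Many estimation and learning tasks ask networked nodes to minimize a sum of privately held costs. The alternating direction method of multipliers (ADMM) [2] does so either through one fusion center (FC), or through exchanges between neighbors. Ma, Nikolakopoulos and Giannakis [1] unified the two schemes in H-CADMM, where the FCs are the hyperedges of a hypergraph.

For costs with condition number $\kappa$, their main result bounds the squared error by $O((1+\delta)^{-k})$, with

$$\delta=\frac1{\sqrt{\kappa\,\kappa_G(1+2\kappa_G)}}\tag{1}$$

at the best common penalty. Here $\kappa_G$ is a spectral condition number of the hypergraph. They point out that optimizing this ratio of eigenvalues over network designs is difficult, and they use heuristics instead. This leaves open how fast a well-tuned H-CADMM can be on a given network.

### A. Our Contributions

We answer this question for time-invariant scalar penalties.

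(i) Two matrix inequalities certify a linear rate for arbitrary penalties, without strong convexity of the individual costs (Theorem 1).

(ii) A tuning obtained by semidefinite programming gives $1/\delta\le8\sqrt{\kappa R^2+4\Delta^2}$ (Theorem 2 and Proposition 1). In the setting of (1), $R\le\min\{\sqrt{\kappa_G},2\Delta\}$, and $R$ can stay bounded while $\kappa_G$ and $\Delta$ grow polynomially in $N$.

(iii) On every network and for every $\kappa\ge2$, this tuning is optimal within an absolute constant. As $\kappa\to\infty$, the best possible $\delta$ is $(2+o(1))/(R\sqrt\kappa)$ (Theorem 3).

(iv) No span method is faster by more than $O(\sqrt{\log N})$, or by more than a constant on networks excluding a fixed minor (Theorem 4).

(v) Once the penalties are tuned, virtual FCs gain at most a factor of two as $\kappa\to\infty$ (Proposition 2).

### B. Related Work

Linear rates for decentralized ADMM appear in [3], [4]. Exact asymptotic rates are known for given Hessians [5] and for a quadratic consensus problem [6]. Penalties have been designed for quadratic costs in [7], [8]. Link weights were added to H-CADMM in [9], [10], with rate bounds in terms of the Laplacian spectrum. In [11] they are chosen to minimize the condition number of the Laplacian.

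Beyond ADMM, the best published bounds that we know are $O(\sqrt{\kappa\chi}\log(1/\epsilon))$ rounds for a gossip matrix of condition number $\chi$ [12], [13], and $O(\Delta\sqrt\kappa\log(1/\epsilon))$ rounds with a spanning tree [12]. The matching lower bounds in [12] choose either the graph or the placement of curvature adversarially. We fix both, in the spirit of universal optimality [14], and can therefore go below these bounds.

Several tools are borrowed. Moving quadratic terms between nodes is suggested in [12, §4.3]. Lyapunov functions with a cross term are standard in hypocoercivity and primal-dual dynamics [15], [16]. Lemma 2 extends the duality between edge weights and maximum variance unfolding [17], [18]. Lemma 5 adapts a Schwarz lemma for spectra [19], and Lemma 3 extends the chain quadratics of [12]. Theorem 4 uses the spread constant [20], Gaussian rounding [21], and embeddings into the line [22]–[24].

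### C. Outline and Notation

Section II gives the assumptions and Section III the algorithm. Section IV contains the main theorems, Section V their consequences for network design, and Section VI concludes. Longer proofs are in the appendices.

**Notation.** Matrices act blockwise on tuples of vectors, and $\|x\|_A^2:=\langle x,Ax\rangle$. The all-ones vector is $\mathbf 1$.

## II. PRELIMINARIES

A network of $N\ge2$ nodes minimizes $\sum_i f_i(x)$ over a real Hilbert space $\mathcal X$. It is described by a hypergraph $\mathcal H$ with hyperedges $\mathcal E_1,\dots,\mathcal E_M$, one per FC. An ordinary graph is the case $|\mathcal E_j|=2$.

A *link* is a pair $(i,j)$ with $i\in\mathcal E_j$. Two nodes are *neighbors* if they share a hyperedge. This relation defines a distance $\operatorname{dist}$ on the nodes, with diameter $\Delta$.

**Assumption 1** (Connectivity). $\Delta<\infty$.

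**Assumption 2** (Curvature). There are reals $\sigma_i<L_i$ such that $f_i-\frac{\sigma_i}2\|\cdot\|^2$ is convex with an $\ell_i$-Lipschitz gradient, where $\ell_i:=L_i-\sigma_i$. Moreover, $\bar\sigma:=\sum_i\sigma_i>0$.

Both assumptions hold throughout, so there is a unique minimizer $x^\star$. Put

$$\bar\ell:=\sum_i\ell_i,\qquad \kappa:=\frac{\sum_iL_i}{\sum_i\sigma_i}=1+\frac{\bar\ell}{\bar\sigma},\qquad \pi_i:=\frac{\ell_i}{\bar\ell}.$$

Write $\Pi:=\operatorname{diag}(\pi)$, $P:=I-\mathbf 1\pi^\top$ and $\operatorname{Var}(x):=\|Px\|_\Pi^2$.

If all $\sigma_i>0$, then $\kappa\le\max_iL_i/\sigma_i$. In the *homogeneous case*, $\sigma_i=\sigma$ and $L_i=L$ for all $i$, so that $\kappa=L/\sigma$ and $\pi$ is uniform.

## III. HYBRID CONSENSUS ADMM WITH LINK PENALTIES

### A. Problem formulation

A *tuning* consists of

- penalties $w_{ij}\ge0$ on the links, such that the links with $w_{ij}>0$ connect all nodes; and
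- offsets $c_i$ with $\sum_ic_i=0$ and $\sigma_i+c_i\ge0$.

The costs $g_i:=f_i+\frac{c_i}2\|\cdot\|^2$ are convex and have the same sum as the $f_i$. We minimize $\sum_ig_i(x_i)$ subject to $x_i=z_j$ on each link, using the penalty $w_{ij}$ for that constraint. The curvature bounds of the $g_i$ form the matrices

$$\Sigma:=\operatorname{diag}(\sigma_i+c_i),\qquad U:=\Sigma+\bar\ell\,\Pi .$$

Let $d_i:=\sum_jw_{ij}$, $e_j:=\sum_iw_{ij}$ and $\bar d:=\sum_id_i$, discarding FCs with $e_j=0$. With $C:=(w_{ij})$, $D:=\operatorname{diag}(d_i)$ and $E:=\operatorname{diag}(e_j)$, define $S:=CE^{-1}C^\top$ and $W:=D-S$. Then

$$\|x\|_W^2=\min_z\sum_{(i,j)}w_{ij}\|x_i-z_j\|^2.\tag{2}$$

Hence $0\preceq S\preceq D$, $\ker W=\operatorname{span}\{\mathbf 1\}$, and $\mathbf 1^\top S\mathbf 1=\bar d$.

### B. Algorithm

Starting from any $x^0$, with $z^0=E^{-1}C^\top x^0$ and $y^0=0$, the iteration is

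$$\begin{aligned}
\nabla g_i(x_i^{k+1})+d_ix_i^{k+1}&=\textstyle\sum_jw_{ij}z_j^k-y_i^k,\\
z_j^{k+1}&=\textstyle e_j^{-1}\sum_iw_{ij}x_i^{k+1},\\
y_i^{k+1}&=\textstyle y_i^k+\sum_jw_{ij}(x_i^{k+1}-z_j^{k+1}).
\end{aligned}\tag{3}$$

The choice $w_{ij}=\rho$, $c_i=0$ is Algorithm 1 of [1]. Under every tuning, an iteration costs one local solve per node and at most one vector in each direction per link.

### C. Key relations

Let $u_i^k:=x_i^k-x^\star$, $y_i^\star:=-\nabla g_i(x^\star)$ and $h_i^k:=\nabla g_i(x_i^k)-\nabla g_i(x^\star)$. The entries of $y^k-y^\star$ sum to zero. Thus there is a unique $p^k$ with $Wp^k=y^k-y^\star$ and $\pi^\top p^k=0$, and (3) becomes

$$S(u^{k+1}-u^k)+Wp^{k+1}+h^{k+1}=0,\qquad p^{k+1}=p^k+Pu^{k+1}.\tag{4}$$

For $\eta\ge0$, define

$$J^k:=\|u^k\|_S^2+\|p^k\|_W^2,\qquad V^k:=J^k+4\eta\langle u^k,Sp^k\rangle .$$

The quantity $J^k$ is the weighted version of the squared $G$-norm error in [1].

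**Lemma 1.** *With $u=u^{k+1}$ and $p=p^{k+1}$,*

$$\begin{aligned}V^k-V^{k+1}\ge{}&2\|u+\eta p\|_\Sigma^2+\|u\|_W^2+4\eta\|p\|_W^2\\&-2\eta^2\|p\|_U^2-4\eta\langle u,SPu\rangle-4\eta^2\|Pu\|_S^2.\end{aligned}\tag{5}$$

*Proof.* Put $a:=u-u^k$. Substitute $u^k=u-a$ and $p^k=p-Pu$ into $V^k$, and use $Sa=-Wp-h^{k+1}$ and $WP=W$. This gives

$$\begin{aligned}V^k-V^{k+1}={}&2\langle h^{k+1},u+2\eta p\rangle+4\eta\|p\|_W^2-4\eta\langle u,SPu\rangle\\&+\|a+2\eta Pu\|_S^2+\|u\|_W^2-4\eta^2\|Pu\|_S^2.\end{aligned}$$

Write $h^{k+1}=\Sigma u+r$. Cocoercivity gives $\langle r_i,u_i\rangle\ge\|r_i\|^2/\ell_i$, so $\langle r_i,u_i+2\eta p_i\rangle\ge-\eta^2\ell_i\|p_i\|^2$. Also $\langle\Sigma u,u+2\eta p\rangle=\|u+\eta p\|_\Sigma^2-\eta^2\|p\|_\Sigma^2$. Dropping the square that contains $a$ yields (5). $\square$

## IV. CONVERGENCE RATE ANALYSIS

### A. Linear rate of convergence

**Theorem 1.** *Suppose that a tuning and a number $\delta\in(0,\frac12]$ satisfy*

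$$\Sigma+W\succeq4\delta\,(S+P^\top SP),\tag{6a}$$

$$W\succeq2\delta\,P^\top UP.\tag{6b}$$

*Then, for all $k\ge0$,*

$$\|u^{k+1}\|_{D+2\Sigma}^2\le J^k\le6(1+\delta)^{-k}J^0.\tag{7}$$

*Proof.* See Appendix A. $\square$

*Remark 1.* Let $\Lambda:=\lambda_{\max}(S)$ and $\lambda:=\lambda_2(W)$ for unit penalties, so that $\kappa_G=\Lambda/\lambda$. In the homogeneous case with $w_{ij}=\rho$ and $c_i=0$, conditions (6) hold for

$$\delta=\min\Big\{\frac12,\ \frac{\sigma}{8\rho\Lambda},\ \frac{\rho\lambda}{2L}\Big\}.$$

Balancing the last two terms gives $1/(4\sqrt{\kappa\kappa_G})$. Thus Theorem 1 is stronger in order than (1) even with a common penalty. Our aim is to go below such spectral bounds.

*Remark 2.* Cauchy–Schwarz and (6b), applied to $\|p^0\|_W^2=-\langle p^0,y^\star\rangle$, bound the prefactor in (7):

$$J^0\le\bar d\max_i\|u_i^0\|^2+\|y^\star\|_{U^{-1}}^2/(2\delta).$$

### B. Fine-tuning the parameters

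For $\nu\ge0$, a *$\nu$-unfolding* places the nodes at points $\phi_i$ and the FCs at points $\zeta_j$ of a Euclidean space, so that

$$\sum_i\pi_i\phi_i=0,\qquad\|\phi_i-\zeta_j\|^2\le1+\nu^2\|\phi_i\|^2\quad\text{on every link}.\tag{8}$$

Let $R_\nu^2\in(0,\infty]$ be the supremum of $\operatorname{Var}(\phi)$ over all $\nu$-unfoldings, and put $R:=R_0$. Thus $R$ measures how far the network can be spread out with links of length at most one.

In terms of the Gram matrix of the points, $R_\nu^2$ is the value of a semidefinite program. Its dual variables supply the penalties.

**Lemma 2.** *If $R_\nu<\infty$, there are link weights $\omega_{ij}\ge0$ with sum $R_\nu^2$ such that, for every $\theta>0$, the penalties $w=\theta\omega$ connect all nodes and satisfy*

$$W\succeq P^\top(\theta\Pi+\nu^2D)P.\tag{9}$$

*Proof.* See Appendix B. $\square$

Call $\nu\in(0,1]$ *admissible* if $\kappa\nu^2R_\nu^2\le1$. Let $\nu^\star$ be the largest admissible value, which exists by Appendix B. Since $R_\nu$ is nondecreasing, $\nu^\star$ can be found by bisection.

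**Theorem 2.** *Let $\nu$ be admissible, and take $\omega$ from Lemma 2. The tuning*

$$w_{ij}=\frac{\bar\sigma}{3\nu R_\nu^2}\,\omega_{ij},\qquad c_i=\frac{\bar\sigma\pi_i}2+\frac{3\nu d_i}2-\sigma_i\tag{10}$$

*satisfies (7) with $\delta=\nu/8$.*

*Proof.* We have $\bar d=\bar\sigma/(3\nu)$. Hence $\sum_ic_i=0$ and $\Sigma=\frac{\bar\sigma}2\Pi+\frac{3\nu}2D\succeq0$. Since $\|Pu\|_S^2\le2\|u\|_S^2+2\bar d\|u\|_\Pi^2$,

$$4\delta(S+P^\top SP)\preceq\tfrac{3\nu}2D+\tfrac{\bar\sigma}3\Pi\preceq\Sigma,$$

which proves (6a). By admissibility, $\theta:=\bar\sigma/(3\nu R_\nu^2)\ge\nu\kappa\bar\sigma/3$. Therefore

$$2\delta U\preceq\tfrac{\nu\kappa\bar\sigma}4\Pi+\tfrac{3\nu^2}8D\preceq\theta\Pi+\nu^2D,$$

and (9) gives (6b). $\square$

**Proposition 1.** *For $\nu<1/(2\Delta)$, one has $R_\nu^2\le R^2/(1-4\nu^2\Delta^2)$. Moreover,*

$$R\sqrt\kappa\le\frac1{\nu^\star}\le\sqrt{\kappa R^2+4\Delta^2},\qquad R^2\le4\min_o\sum_i\pi_i\operatorname{dist}(i,o)^2.\tag{11}$$

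*If $\pi$ is uniform, then also $R^2\le\kappa_G$ and $1/\nu^\star\le2\sqrt{\kappa\chi}$. Here $\chi=\lambda_{\max}/\lambda_2$ for any Laplacian with nonnegative weights on pairs of neighbors.*

*Proof.* See Appendix B. $\square$

*Remark 3.* Without offsets, one can still obtain $1/\delta=O(R\sqrt\kappa+\Delta^2)$ when $L_i=\kappa\sigma_i$ for all $i$. Under the assumptions of [1], this holds with $\kappa=\max_iL_i/\sigma_i$ after enlarging the $L_i$.

Take $\nu=1/(3\Delta)$, so that $R_\nu^2\le2R^2$. Set $w=2\delta\kappa\bar\sigma\,\omega$ and $c=0$. Then $\Sigma=\bar\sigma\Pi$, and (9) gives (6b). It also gives

$$4\delta(S+P^\top SP)\preceq12\delta P^\top DP+8\delta\bar d\,\Pi\preceq108\,\delta\Delta^2W+32\,\delta^2\kappa R^2\Sigma .$$

So (7) holds with $1/\delta=\max\{6R\sqrt\kappa,\,108\Delta^2\}$.

### C. Optimality of the tuning

A tuning *has rate* $\delta\in(0,1]$ if $\|u^k\|^2=O((1+\delta)^{-k})$ for every $\mathcal X$, every $x^0$, and all costs satisfying Assumption 2 with the given $\sigma_i,L_i$. The implied constant may depend on all of these. Let $\delta^\star$ be the supremum of the rates of all tunings.

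**Theorem 3.**

*(i) There is an absolute constant $C_0$ such that, for every hypergraph and all curvature bounds with $\kappa\ge2$,*

$$\nu^\star/8\le\delta^\star\le C_0\,\nu^\star.$$

*(ii) For fixed $\mathcal H$ and $\pi$, as $\kappa\to\infty$,*

$$\delta^\star=\frac{2+o(1)}{R\sqrt\kappa}.$$

*This is attained by $w=\sqrt{\bar\sigma\bar\ell}\,\omega/R$, with $\omega$ from Lemma 2 at $\nu=0$, and any valid offsets. In particular, $c=0$ suffices when all $\sigma_i\ge0$.*

*Proof.* See Appendix D. $\square$

For one global FC and uniform $\pi$, we have $R=1$. Part (ii) then gives the familiar error factor $1-(1+o(1))/\sqrt\kappa$ per iteration of centralized ADMM.

### D. Comparison with other methods

In a *span method*, each node stores a linear subspace of $\mathcal X$, initially $\{0\}$, and outputs a point of it. In each round it adds the subspaces of all its neighbors. Before and after each round it may repeatedly add $\nabla f_i(x)$ or $(\nabla f_i+\alpha I)^{-1}(x)$, for a stored $x$ and any $\alpha>-\sigma_i$. This class contains the black-box procedures of [12], as well as (3) started at zero.

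Let $\mu^\star$ be the supremum of those $\mu$ for which some span method has error $O(e^{-\mu k})$ after $k$ rounds, at every node and for all costs satisfying Assumption 2.

**Theorem 4.** *If $\kappa\ge2$, then*

$$\nu^\star\ge\min\Big\{\frac18,\ \frac{\mu^\star}{68\sqrt{\log N}}\Big\}.$$

*If the bipartite graph of links excludes a fixed minor, $68\sqrt{\log N}$ can be replaced by a constant depending only on that minor.*

*Proof.* See Appendix E. $\square$

*Remark 4.* A loss of order $\sqrt{\log N/\log\log N}$ is unavoidable for H-CADMM, by an analogue of the sphere example in [21]. For $n\ge2$, divide $\mathbb R^n/\mathbb Z^n$ into $N=\lceil\sqrt n\rceil^n$ equal cubes. Join two cubes when their centers are within distance $2$, and take homogeneous costs. Mapping a center $t$ to $(e^{2\pi\mathrm it_m}/2\pi)_{m\le n}$, with FCs at midpoints, shows that $R\ge\sqrt n/(2\pi)$.

The wave propagator $\sin(\sqrt{-\nabla^2})/\sqrt{-\nabla^2}$ has range at most $1$, fixes constants, and has norm at most $1/(2\pi)$ on mean-zero functions. Let $K$ be its compression to functions constant on cubes. Then $I-K$ is a gossip matrix in the sense of [12], which allows signed weights, and it has $\chi<2$. So $\mu^\star=\Omega(\kappa^{-1/2})$ by [12, Theorem 3], whereas Theorem 3(ii) gives $\delta^\star=O((n\kappa)^{-1/2})$ for large $\kappa$.

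## V. GRAPH-AWARE ACCELERATION

### A. Below the spectral and diameter bounds

By Proposition 1, the order of $1/\nu^\star$ never exceeds $\Delta\sqrt\kappa$. In the homogeneous case it never exceeds $\sqrt{\kappa\chi}$ for a nonnegatively weighted Laplacian either. It can be much smaller than both.

**Example 1.** Consider the lollipop graph formed by a clique of $m^3$ nodes and a path of $m$ further nodes, with homogeneous costs. Taking $o$ in (11) to be the attachment node gives $R^2\le8$. Also $\Delta=m+1$.

Let $Q$ be any gossip matrix, with weights of either sign. Let $x$ vanish on the clique and equal $1,\dots,m$ along the path. Then $x^\top Qx\le m\lambda_{\max}(Q)$ and $\|Px\|^2\ge m(m^2-1)/12$, so $\chi\ge(m^2-1)/12$.

The same vector gives $\lambda=O(m^{-2})$, while $\Lambda$ is at least the average degree. Hence $\kappa_G=\Omega(m^5)$. The guarantees compare as follows.

| Guarantee | Coefficient of $\log(1/\epsilon)$ | At $\kappa=m^2$ |
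|---|---|---|
| H-CADMM, bound (1) | $\Omega(m^5\sqrt\kappa)$ | $\Omega(m^6)$ |
| Accelerated gossip, best matrix [12], [13] | $\Omega(m\sqrt\kappa)$ | $\Omega(m^2)$ |
| Accelerated method on a spanning tree [12] | $\Theta(m\sqrt\kappa)$ | $\Theta(m^2)$ |
| H-CADMM with tuning (10) | $O(\sqrt\kappa+m)$ | $O(m)$ |

### B. The effect of additional FCs

A dedicated FC linked to a set $\mathcal B$ lies within $1+2\operatorname{dist}(i,\mathcal B)$ of node $i$ in every $0$-unfolding. Therefore $R^2\le\sum_i\pi_i(1+2\operatorname{dist}(i,\mathcal B))^2$, which gives a clustering objective for choosing $\mathcal B$.

The virtual FCs of [1] use existing edges only, and their benefit is limited.

**Proposition 2.** *Let $\mathcal G$ be a connected graph. Suppose that each hyperedge of $\mathcal H$ lies in the closed $\mathcal G$-neighborhood of a host node. For fixed $\pi$, as $\kappa\to\infty$,*

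$$\delta^\star(\mathcal H)\le(2+o(1))\,\delta^\star(\mathcal G).$$

*Proof.* Halve a $0$-unfolding of $\mathcal G$ and place each FC of $\mathcal H$ at its host. This is a $0$-unfolding of $\mathcal H$, so $R(\mathcal H)\ge R(\mathcal G)/2$. Apply Theorem 3(ii). $\square$

## VI. CONCLUSION AND FUTURE WORK

The unfolding problem (8) determines the optimal linear rate of H-CADMM on every network, within absolute constants for $\kappa\ge2$ and exactly as $\kappa\to\infty$. The tuning is computed offline from the topology and the curvature bounds, and we have not optimized $C_0$. Distributed computation of the tuning, over-relaxation, and time-varying penalties are left for further study.

## APPENDIX A: PROOF OF THEOREM 1

Take $\eta=\delta$. If $Pp=p$, then (6a), $\Sigma\preceq U$ and (6b) give

$$8\delta\|p\|_S^2\le\|p\|_{\Sigma+W}^2\le\Big(\frac1{2\delta}+1\Big)\|p\|_W^2\le\frac1\delta\|p\|_W^2.$$

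Consequently,

$$|V^k-J^k|\le\sqrt2\,\|u^k\|_S\|p^k\|_W\le J^k/\sqrt2.\tag{12}$$

In (5), use $2\|u+\delta p\|_\Sigma^2\ge\|u\|_\Sigma^2-2\delta^2\|p\|_U^2$ and $2\langle u,SPu\rangle\le\|u\|_S^2+\|Pu\|_S^2$. Since $4\delta^2\le2\delta$,

$$V^k-V^{k+1}\ge\|u\|_{\Sigma+W}^2-2\delta\|u\|_S^2-4\delta\|Pu\|_S^2+4\delta\|p\|_W^2-4\delta^2\|p\|_U^2.$$

By (6) and (12), the right side is at least $2\delta J^{k+1}\ge\delta V^{k+1}$. Iterating, and using $(\sqrt2+1)/(\sqrt2-1)<6$, proves the second inequality in (7).

The first follows from (5) with $\eta=0$, because $J^{k+1}\ge\|u^{k+1}\|_S^2$ and $S+W=D$. $\square$

## APPENDIX B: PROOFS OF LEMMA 2 AND PROPOSITION 1

*Proof of Lemma 2.* On the subspace $\{(x,z)\in\mathbb R^{N+M}:\pi^\top x=0\}$, consider the quadratic forms

$$A_0=\sum_i\pi_ix_i^2,\qquad A_{ij}=(x_i-z_j)^2-\nu^2x_i^2 .$$

Gram matrices of centered configurations are exactly the positive semidefinite operators $X$ on this subspace. So $R_\nu^2$ is the supremum of $\langle A_0,X\rangle$ subject to $X\succeq0$ and $\langle A_{ij},X\rangle\le1$.

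A small multiple of the identity is strictly feasible. Semidefinite duality therefore gives $\omega\ge0$ with $\sum\omega_{ij}=R_\nu^2$ and $\sum\omega_{ij}A_{ij}\succeq A_0$. Multiply by $\theta$ and minimize over $z$; by (2), this is (9). Since $\Pi\succ0$, the kernel of $W$ is spanned by $\mathbf 1$, so the positive links connect all nodes. $\square$

*Proof of Proposition 1.* Let $b>0$ be the length of the longest link in a nontrivial $\nu$-unfolding. All nodes lie within $2b\Delta$ of each other, and hence of their mean $0$. Thus $b^2\le1+4\nu^2\Delta^2b^2$. Dividing the configuration by $b$ gives a $0$-unfolding, so $R_\nu^2\le R^2/(1-4\nu^2\Delta^2)$. It follows that $(\kappa R^2+4\Delta^2)^{-1/2}$ is admissible.

Scaling a $\nu$-unfolding by $t\in(0,1)$ makes the inequalities in (8) strict, so they also hold for slightly smaller $\nu$. Hence $R_\nu$ is left-continuous, and $\nu^\star$ exists. The lower bound in (11) follows from $R_\nu\ge R$. The bound on $R^2$ follows from $\operatorname{Var}(\phi)\le\sum_i\pi_i\|\phi_i-\phi_o\|^2$.

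Now let $\pi$ be uniform. For a $0$-unfolding, (2) with unit penalties gives $\lambda N\operatorname{Var}(\phi)\le\bar d\le N\Lambda$. Hence $R^2\le\kappa_G$.

Finally, scale the given Laplacian so that $\lambda_{\max}=1$, and call its weights $q_{ii'}$. Its degrees are then at most one, and every $\nu$-unfolding satisfies

$$\frac1\chi\sum_i\|\phi_i\|^2\le\sum_{\{i,i'\}}q_{ii'}\|\phi_i-\phi_{i'}\|^2\le2\sum_i(1+\nu^2\|\phi_i\|^2).$$

For $\nu^2=1/(4\kappa\chi)$ this gives $R_\nu^2\le4\chi$, so this $\nu$ is admissible. $\square$

## APPENDIX C: LEMMAS FOR THE LOWER BOUNDS

Assume $\kappa\ge2$. A function on the nodes is *$b$-Lipschitz* if its values at neighbors are at most $b$ apart.

**Lemma 3.** *If a real $1$-Lipschitz function $\varphi$ and a number $\mu>0$ satisfy*

$$\sum_{i,i'}\pi_i\pi_{i'}\sinh^2\big(\mu(\varphi_i-\varphi_{i'})\big)\ge8/\kappa,\tag{13}$$

*then $\mu^\star\le\mu$.*

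*Proof.* For $t$ uniform on $[0,1)$, the function $\lfloor\varphi_i+t\rfloor$ is $1$-Lipschitz and has expectation $\varphi_i$. By convexity of $\sinh^2$, some $t$ preserves (13). We may thus assume that $\varphi$ is integer valued, with $\varphi_1=0$.

On $\mathcal X=\ell^2(\mathbb Z)\times\ell^2(\mathbb Z)$, define

$$f_i(a,b)=\frac{\sigma_i}2(\|a\|^2+\|b\|^2)+\frac{\ell_i}4\sum_n(a_{n+\varphi_i}-b_{n-\varphi_i})^2-1_{\{i=1\}}\Big(\bar\sigma+\frac{\bar\ell}2\Big)a_0 .$$

The Hessian of $f_i$ consists of $2\times2$ blocks with eigenvalues $\sigma_i$ and $L_i$, so Assumption 2 holds.

Let $\mathcal M_i^k$ be the subspace supported on the coordinates $a_{n+\varphi_i}$ and $b_{n-\varphi_i}$ with $n\le k$. For $k\ge0$, the local operations of node $i$ preserve it. Also $\mathcal M_{i'}^k\subset\mathcal M_i^{k+1}$ for neighbors $i,i'$. By induction, after $k$ rounds the output of node $1$ has $a_n=0$ for all $n>k$.

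Put $q:=(\kappa-1)/(\kappa+1)$. Let $\xi:=2(\varphi_i-\varphi_{i'})$, with $i,i'$ drawn independently from $\pi$. Then $\xi$ is symmetric, $|\xi|\le2\Delta$, and (13) gives

$$\mathbb Ee^{\mu\xi}\ge1+16/\kappa\ge q^{-2}.$$

Eliminating $b$ from the optimality conditions shows that the minimizer satisfies $a_n=1_{\{n=0\}}+q^2\mathbb Ea_{n-\xi}$. The Neumann series gives $a_n\ge0$. Hence $A_k:=\sum_{n\le k}a_ne^{\mu n}$ is finite and nondecreasing, and for $k\ge0$,

$$A_k=1+q^2\mathbb E[e^{\mu\xi}A_{k-\xi}]\ge1+A_{k-2\Delta}.$$

It follows that $\sum_{k<n\le k+2\Delta}a_n\ge e^{-\mu(k+2\Delta)}$. The error of node $1$ is therefore at least $e^{-\mu(k+2\Delta)}/\sqrt{2\Delta}$ for every $k$. $\square$

**Lemma 4.** *If $\nu^\star<\nu\le1/8$, then at least one of the following holds:*

*(A) $\mu^\star\le48\nu$.*

*(B) There is a $6\nu$-Lipschitz map $\psi$ from the nodes to a Euclidean unit ball with $\operatorname{Var}(\psi)\ge1/(4\kappa)$.*

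*Proof.* Since $\nu$ is not admissible, a suitable $\nu$-unfolding can be scaled down so that $\operatorname{Var}(\nu\phi)=1/\kappa$. Put $m_i:=\max\{1,\nu\|\phi_i\|\}$ and $\psi_i:=\nu\phi_i/m_i$.

For neighbors with $m_i\ge m_{i'}$, (8) gives

$$m_i-m_{i'}\le\nu\|\phi_i-\phi_{i'}\|\le3\nu m_i .$$

Hence $\|\psi_i-\psi_{i'}\|\le3\nu+(m_i-m_{i'})/m_i\le6\nu$. Likewise, $\log(m_i/m_{i'})\le-\log(1-3\nu)\le4\nu$.

Suppose that $\operatorname{Var}(\psi)<1/(4\kappa)$. Since $\|\nu\phi_i-\psi_i\|=m_i-1$, the triangle inequality gives $\sum_i\pi_i(m_i-1)^2\ge1/(4\kappa)$. By Markov's inequality, the nodes with $m_i=1$ have $\pi$-mass at least $1/2$. As $\sinh(\log m)\ge(m-1)/2$ for $m\ge1$,

$$\sum_{i,i'}\pi_i\pi_{i'}\sinh^2\Big(\log\frac{m_i}{m_{i'}}\Big)\ge\sum_i\pi_i\sinh^2(\log m_i)\ge\frac1{16\kappa}.$$

Because $\sinh^2(12t)\ge144\sinh^2t$, condition (13) holds for $\varphi_i=(\log m_i)/(4\nu)$ and $\mu=48\nu$. Lemma 3 gives (A). $\square$

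Multiplying all costs, penalties and offsets by one positive number leaves $x^k$ unchanged. From now on we normalize $\bar\ell=1$, so that $\bar\sigma=1/(\kappa-1)$.

**Lemma 5.** *Suppose that a tuning gives $\|u^k\|=O(e^{-\mu k})$ on every instance, where $0<\mu<1$. Then:*

*(a) The matrix $\Sigma+\theta\Pi+sS+W/s$ is invertible for all $\theta\in[0,1]$ and all complex $s$ with $0<|s|<\mu$.*

*(b) $\|x\|_W^2\ge\frac{\mu}{24}\operatorname{Var}(x)$ for all $x$.*

*(c) For each $0<s\le\mu/144$, there is $v\in\mathbb R^N$ with*

$$\|v\|_\Pi=1,\qquad\|v\|_W^2\le\frac{6s}\kappa,\qquad\|v\|_D^2\le\frac6{s\kappa},\qquad\operatorname{Var}(v)\le\frac{144s}{\mu\kappa}.$$

*Proof.* (a) Suppose that $a\ne0$ is a null vector, and put $H:=\Sigma+\theta\Pi$. Then $u^k=(1-s)^{-k}a$ and $p^k=Pu^k/s$ solve (4) with $h^k=Hu^k$. So do their real and imaginary parts.

Any real solution is the error sequence of (3) for the scalar costs $g_i(x)=H_{ii}x^2/2+(Wp^0)_ix$, started at $x^0=u^0$. These costs come from a valid instance. Since $|1-s|<e^\mu$, this contradicts the assumed decay.

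(b) By (a), the eigenvalues $\alpha_n(s)$ of

$$B(s):=\Pi^{-1/2}(\Sigma+sS+W/s)\Pi^{-1/2}$$

avoid $[-1,0]$ for $0<|s|<\mu$. Off that interval, the principal root $r(\alpha):=\sqrt{\alpha/(1+\alpha)}$ is holomorphic with positive real part. Put $r_0:=r(\bar\sigma)=\kappa^{-1/2}$ and

$$\beta(\alpha):=\frac{1-r(\alpha)}{1+r(\alpha)}\cdot\frac{r(\alpha)-r_0}{r(\alpha)+r_0}.$$

Then $|\beta|<1$ and $\beta(\bar\sigma)=0$. Also $\alpha\beta(\alpha)\to\frac{1-r_0}{4(1+r_0)}\ge\frac1{24}$ as $\alpha\to\infty$.

Let $0=\gamma_1<\gamma_2\le\dots\le\gamma_N$ be the eigenvalues of $\Pi^{-1/2}W\Pi^{-1/2}$. The zero eigenvalue is simple, with unit eigenvector $\Pi^{1/2}\mathbf 1$. Perturbing $sB(s)$ at $s=0$ shows that one eigenvalue of $B(s)$ is $\bar\sigma+O(s)$, while the others are $(\gamma_n+o(1))/s$. In particular, $\beta(\alpha_n(s))=O(s)$ for every $n$.

For each integer $m\ge1$, the function

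$$s^{-m}\operatorname{tr}\big(\beta(B(s))^m\big)=\sum_n\big(\beta(\alpha_n(s))/s\big)^m$$

therefore extends holomorphically to $|s|<\mu$. By the maximum principle, its modulus is at most $N\mu^{-m}$. For finitely many complex numbers, $\limsup_m|\sum_nt_n^m|^{1/m}=\max_n|t_n|$. Hence

$$|\beta(\alpha_n(s))|\le|s|/\mu\quad\text{for all }n.\tag{14}$$

Dividing by $|s|$ and letting $s\to0$ with $n=2$ gives $\gamma_2\ge\mu/24$, which is (b).

(c) For real $s>0$, the smallest eigenvalue $\alpha_1(s)$ is positive and continuous, and it tends to $\bar\sigma$ as $s\to0$. Where $r=1.2r_0<0.85$, we have $\beta\ge\frac{0.15}{1.85}\cdot\frac1{11}>\frac1{144}$. So (14) and continuity force $r(\alpha_1(s))<1.2r_0$ for all $s\le\mu/144$. Thus $\alpha_1(s)=r^2/(1-r^2)\le6/\kappa$.

Since $\Sigma\succeq0$, the corresponding eigenvector gives $v$ with $\|v\|_\Pi=1$ and

$$s\|v\|_S^2+\|v\|_W^2/s\le6/\kappa .$$

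The stated bounds follow from $s\le1$, $D=S+W$, and (b). $\square$

## APPENDIX D: PROOF OF THEOREM 3

*Part (i).* Theorem 2 gives the first inequality. The second is trivial if $\nu^\star\ge1/8$, so let $\nu^\star<\nu\le1/8$.

A tuning of rate $\delta\le1$ has error $O(e^{-\mu k})$ with $\mu:=\delta/3$. In case (A) of Lemma 4, $\mu\le48\nu$, because (3) is a span method.

In case (B), put $s:=6\nu$. If $s>\mu/144$, then $\mu<864\nu$. Otherwise take $v$ from Lemma 5(c), and put $\varepsilon^2:=144s/(\mu\kappa)\le1/2$.

Let $\zeta_j$ be the value of $\psi$ at some member of $\mathcal E_j$, and let $\tilde v_j:=e_j^{-1}\sum_iw_{ij}v_i$. For $x_i:=v_i\psi_i$,

$$x_i-\tilde v_j\zeta_j=v_i(\psi_i-\zeta_j)+(v_i-\tilde v_j)\zeta_j .$$

By (2), $\|x\|_W\le s\|v\|_D+\|v\|_W\le2\sqrt{6s/\kappa}$. Lemma 5(b) then gives $\operatorname{Var}(x)\le4\varepsilon^2$.

With $\bar v:=\pi^\top v$, we have $\bar v\psi_i=x_i-(v_i-\bar v)\psi_i$. Since $\|\psi_i\|\le1$ and $\operatorname{Var}(v)\le\varepsilon^2$, it follows that $\bar v^2\operatorname{Var}(\psi)\le9\varepsilon^2$. Moreover, $\bar v^2=1-\operatorname{Var}(v)\ge1/2$. Hence $1/(4\kappa)\le18\varepsilon^2$, that is, $\mu\le62208\,\nu$.

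Letting $\nu\downarrow\nu^\star$ proves (i).

*Part (ii), achievability.* Put $\tau:=\sqrt{\bar\sigma}=(\kappa-1)^{-1/2}$ and $\eta:=\tau/R$, so that $w=\eta\omega$. Implied constants now depend only on $\mathcal H$ and $\pi$.

The matrices $S,W,D$ are $\tau$ times fixed matrices. Also $\Sigma=O(\tau^2)$, since $\Sigma\succeq0$ has trace $\tau^2$. Since $\eta\bar d=\tau^2$, we have $\mathbf 1^\top(\Sigma-\eta S)\mathbf 1=0$, and hence

$$\|u\|_\Sigma^2=\eta\|u\|_S^2+O(\tau^2\|u\|\|Pu\|).$$

By (9), $\eta^2\|p\|_U^2\le\eta\|p\|_W^2+O(\tau^4\|p\|^2)$. With $T:=\|u\|^2+\|p\|^2$, Lemma 1 now gives

$$V^k-V^{k+1}\ge2\eta J^{k+1}+\|u\|_W^2-O(\tau^2\|u\|\|Pu\|)-O(\tau^3T).$$

Because $\tau\|Pu\|^2=O(\|u\|_W^2)$, the first error term is at most $\frac12\|u\|_W^2+O(\tau^3T)$. Furthermore,

$$\tau T=O(\|u\|_D^2+\|p\|_W^2)=O(J^{k+1}+\|u\|_W^2).$$

For small $\tau$, therefore, $V^k-V^{k+1}\ge(2\eta-O(\tau^2))J^{k+1}$. Finally, $\|p^k\|_S=O(\|p^k\|_W)$ gives $V^k=(1+O(\tau))J^k$. The tuning thus has rate $2\tau/R-O(\tau^2)$.

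*Part (ii), converse.* Fix $\gamma>0$. Suppose that, along a sequence $\tau\to0$, some tunings have error $O(e^{-\mu k})$ on every instance, with $\mu=\gamma\tau$. It suffices to prove $\gamma\le1/R$.

Apply Lemma 5(c) with $s=\mu/144$. Then $\operatorname{Var}(v)\le1/\kappa$, so every $v_i^2$ tends to $1$, and $\bar d=O(\tau)$. Hence $\hat W:=W/\tau$ and $\hat S:=S/\tau$ are bounded. Pass to a subsequence on which $\hat W\to W_\infty$ and $\bar d/\tau\to d_\infty$.

By Lemma 5(b), $\ker W_\infty=\operatorname{span}\{\mathbf 1\}$. So the adjugate of $W_\infty$ is $a\mathbf 1\mathbf 1^\top$ for some $a>0$.

Use Lemma 5(a) with $s=\tau t$, first for $\theta=1$ and then for $\theta=0$. The polynomials on the left below have no zero in $0<|t|<\gamma$, and they converge locally uniformly:

$$\det(\hat W+t\Pi+t\Sigma+\tau^2t^2\hat S)\to\det(W_\infty+t\Pi),$$

$$\tau^{-2}\det(\hat W+t\Sigma+\tau^2t^2\hat S)\to a(t+d_\infty t^2).$$

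The second limit is the first-order expansion of the determinant at the singular matrix $\hat W$.

By Hurwitz's theorem, neither limit vanishes in $0<|t|<\gamma$. Therefore $\|x\|_{W_\infty}^2\ge\gamma\operatorname{Var}(x)$ for all $x$, and $d_\infty\le1/\gamma$.

For every $0$-unfolding, (2) gives $\|\phi\|_{W_\infty}^2\le d_\infty$. Thus $\gamma R^2\le d_\infty\le1/\gamma$. $\square$

## APPENDIX E: PROOF OF THEOREM 4

We may assume $\nu^\star<1/8$. Apply Lemma 4 to any $\nu\in(\nu^\star,1/8]$; at the end we let $\nu\downarrow\nu^\star$. Case (A) gives the required bound, since $48\le68\sqrt{\log2}$.

In case (B), the map $\phi:=\psi/(6\nu)$ is $1$-Lipschitz, and $\operatorname{Var}(\phi)\ge1/(144\kappa\nu^2)$. Let $\Gamma$ be the largest variance of a real $1$-Lipschitz function. Since $\sinh^2t\ge t^2$, Lemma 3 gives

$$\mu^\star\le\frac2{\sqrt{\kappa\Gamma}}\le24\nu\sqrt{\operatorname{Var}(\phi)/\Gamma}.\tag{15}$$

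*General networks.* Let $g$ be a standard Gaussian vector, and let $X$ be the maximum of $\langle g,\phi_i-\phi_{i'}\rangle^2$ over pairs of neighbors. The function $i\mapsto\langle g,\phi_i\rangle$ has variance at most $\Gamma X$. Taking expectations gives $\operatorname{Var}(\phi)\le\Gamma\,\mathbb EX$.

Also $e^{\mathbb EX/4}\le\sqrt2\binom N2\le N^2$. Thus $\operatorname{Var}(\phi)\le8\Gamma\log N$, and (15) gives $\mu^\star\le68\nu\sqrt{\log N}$.

*Excluded minor.* We use the decomposition theorem of [23], in the form used in [24]. For each excluded minor there is a constant $b$ with the following property. For every graph excluding that minor and every $t>0$, there is a random partition into parts of diameter at most $t$, in which each vertex has distance at least $t/b$ from all other parts with probability at least $1/2$.

Distances between nodes in the bipartite graph of links equal $2\operatorname{dist}$, so the same statement holds for the nodes under $\operatorname{dist}$.

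Put $t:=\frac12\sqrt{\operatorname{Var}(\phi)}$. Since $\phi$ is $1$-Lipschitz, $\sum_i\pi_i\operatorname{dist}(i,o)^2\ge4t^2$ for every node $o$.

Suppose first that the ball of radius $t$ around some node $o$ has $\pi$-mass at least $1/2$. The $1$-Lipschitz function $(\operatorname{dist}(\cdot,o)-t)_+$ vanishes on that ball and has second moment at least $t^2$. Hence $\Gamma\ge t^2/2$.

Otherwise every part of the partition has mass below $1/2$. Give each part an independent fair bit. Let $\varphi_i$ be the bit of the part containing $i$, multiplied by the distance from $i$ to the other parts. This function is $1$-Lipschitz.

If $i'$ lies outside the part of $i$, their bits are $1$ for $i$ and $0$ for $i'$ with probability $1/4$. Therefore

$$\Gamma\ge\frac12\sum_{i,i'}\pi_i\pi_{i'}\,\mathbb E(\varphi_i-\varphi_{i'})^2\ge\frac{t^2}{32b^2}.$$

In both cases $\operatorname{Var}(\phi)/\Gamma$ is bounded in terms of the minor alone, and (15) completes the proof. $\square$
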